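# On the Code Dimension of Classification-Calibrated Gamma-Phi Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Scott proved that many Gamma-Phi losses, including nonconvex ones, are classification-calibrated when the model has $k-1$ outputs for $k$ classes. Convex losses cannot use fewer outputs. We study whether nonconvex Gamma-Phi losses can. We prove the sharp lower bound $k-1$ for two broad families without assuming convexity of the loss, and also for the savage loss. The families include the multiclass sigmoid loss and the symmetric cross entropy. We then construct a smooth loss that satisfies the hypotheses of Wang and Scott and is calibrated with only $\lceil k/2\rceil+2$ outputs, with a linear regret bound.

## 1 Introduction

A classifier for $k$ categories usually computes a score vector $v\in\mathbb R^k$ and predicts a class of largest score. When $k$ is large, the scores often come from a model $f:\mathcal X\to\mathbb R^d$ with fewer outputs. Class $j$ is assigned a *codeword* $w_j\in\mathbb R^d$ and receives the score $\langle w_j,f(x)\rangle$. Gamma-Phi losses were developed for boosting in this setting (Saberian and Vasconcelos, 2019).

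Classification-calibration guarantees that minimizing the surrogate risk also minimizes the 01-risk. Wang and Scott (2023) gave a general sufficient condition for a Gamma-Phi loss to be calibrated. Their theorem lets the score differences vary freely, which requires $d\ge k-1$.

For convex losses, this requirement is unavoidable (Ramaswamy and Agarwal, 2016). However, the main feature of the theorem of Wang and Scott is that it covers nonconvex losses. To these the convex bound does not apply, and some nonconvex Gamma-Phi losses are calibrated with $d=2$ (Example 2.4). We ask how far the number of outputs in their theorem can be lowered.

### 1.1 Our contributions

We prove two lower bounds and give one construction.

1. **Theorem 3.2.** If $\phi$ is unbounded, with negative derivative and a regular left tail, then $k-1$ outputs are necessary. This holds for every unbounded $C^2$ function $\gamma$ with positive derivative, every code and every decision rule.
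2. **Theorem 3.3.** If $\phi$ is sigmoid-like and $\gamma$ is concave, then $k-1$ outputs are necessary for the argmax rule.
3. **Theorem 3.5.** For each $k\ge8$, some loss satisfying the condition of Wang and Scott is calibrated with $\lceil k/2\rceil+2$ outputs.

Thus the dimension in their theorem is optimal for the standard nonconvex examples. Their family nevertheless contains losses that need only about half as many outputs as any convex loss.

### 1.2 Related works

Wang and Scott (2024) extend their calibration theory to further margin-based losses, again with $k-1$ outputs.

**Dimension of convex surrogates.** The closest earlier result is the bound $k-1$ of Ramaswamy and Agarwal (2016); see also Finocchiaro et al. (2021). Their method perturbs the label distribution so that a given prediction stays stationary. Convexity then keeps that prediction optimal. Lemma 4.1 borrows this perturbation. Without convexity, the minimizer can jump under the perturbation, and most of our proof deals with such jumps. We know of no earlier bound of this kind for nonconvex Gamma-Phi losses.

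**Fewer outputs.** Nueve et al. (2024) obtain low-dimensional convex surrogates under low-noise assumptions. They also recover the most probable class in dimension $k/2$ by solving many separate problems. Our construction shares their idea of pairing the classes, but uses a single problem. It reduces scores to ordered partitions, in the spirit of Finocchiaro et al. (2019) and Wang and Scott (2020).

**Softmax bottleneck.** Yang et al. (2018) study which distributions low-rank scores can express. Godey and Artzi (2026) show that two dimensions suffice to express the top class and its probability. We ask whether minimizing the loss selects that class.

### 1.3 Notations

Let $[k]=\{1,\dots,k\}$, and let $\Delta^k$ be the probability simplex in $\mathbb R^k$. We write $e_j$ for a standard basis vector, $\mathbf 1_A$ for the indicator vector of $A$, and $\mathbf 1=\mathbf 1_{[k]}$.

**Modes.** A *mode* of $p$ is an index of a largest entry. We allow unnormalized $p\ge0$, since rescaling changes neither modes nor risk minimizers.

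**Blocks.** The *blocks* of $v\in\mathbb R^k$ are the level sets of $j\mapsto v_j$. The *top block* is $T(v)=\{j:v_j=\max v\}$.

## 2 Background

**Definition 2.1.** Let $\gamma:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ be non-decreasing and $\phi:\mathbb R\to\mathbb R_{\ge0}$ non-increasing. The *Gamma-Phi loss* $\mathcal L$ and its *conditional risk* are given by
$$
S_y(v)=\sum_{j\ne y}\phi(v_y-v_j),\qquad \mathcal L_y(v)=\gamma(S_y(v)),\qquad C_p(v)=\langle p,\mathcal L(v)\rangle .
$$

The *score space* of a code $w_1,\dots,w_k\in\mathbb R^d$ is
$$
V=\{(\langle w_j,f\rangle+c)_{j\in[k]}: f\in\mathbb R^d,\ c\in\mathbb R\}.
$$
The constant $c$ affects neither the loss nor the prediction. If $P=\operatorname{conv}\{w_j\}$, then $\dim V=1+\dim P\le d+1$. The top blocks of vectors in $V$ correspond to the nonempty faces of $P$. Conversely, every $(d+1)$-dimensional subspace containing $\mathbf 1$ is the score space of a code in $\mathbb R^d$. We write $C_p^V=\inf_{v\in V}C_p(v)$.

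**Definition 2.2.** The loss is *calibrated on $V$* if
$$
\inf\{C_p(v):v\in V,\ y\in T(v)\}>C_p^V
$$
for every $p\in\Delta^k$ and every $y$ that is not a mode of $p$. Its *code dimension* is the least $d$ such that it is calibrated on the score space of some code in $\mathbb R^d$.

The loss is *decodable on $V$* if $p$ and $q$ have a common mode whenever $C_p$ and $C_q$ have a common minimizer over $V$.

Calibration implies decodability. If decodability fails, then no decision rule is correct at every risk minimizer.

Following Wang and Scott, we use two conditions.

- (`Gamma-PD`): $\gamma$ is $C^1$, $\gamma'>0$, and $\sup\gamma=\infty$.
- (`Phi-NDZ`): $\phi$ is differentiable, $\phi'\le0$, $\phi'(0)<0$, and $\inf\phi=0$.

**Theorem 2.3 (Wang and Scott, 2023).** *Under (`Gamma-PD`) and (`Phi-NDZ`), the loss is calibrated on $\mathbb R^k$. In particular, its code dimension is at most $k-1$.*

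**Example 2.4.** Take $\phi(x)=e^{-x}$ and $\gamma(x)=x/(1+x)$. Then $\mathcal L_y=1-s_y$, where $s=\operatorname{softmax}(v)$. Up to scale, this is the mean absolute error of Ghosh et al. (2017).

Place the codewords at the vertices of a regular $k$-gon. Then $C_p^V=1-\max p$. If $y\in T(v)$, then $s_y\ge1/k$, so $C_p(v)-C_p^V\ge(\max p-p_y)/k$. Hence two outputs suffice. The only hypothesis of Theorem 2.3 that fails here is $\sup\gamma=\infty$.

## 3 Main results

**Definition 3.1.** We consider two conditions on $\phi$, for "regular tail" and "sigmoid-like".

- (`Phi-RT`): $\phi$ is $C^2$, $\phi'<0$, $\inf\phi=0$, $\sup\phi=\infty$, and $\phi''/\phi'$ has a finite limit at $-\infty$.
- (`Phi-SL`): $\inf\phi=0$, $M:=\sup\phi\in(0,\infty)$, and $\phi(x)+\phi(-x)\ge M$ for all $x$.

The functions $e^{-x}$ and $\log(1+e^{-x})$ satisfy (`Phi-RT`). The sigmoid $1/(1+e^x)$ and the ramp $\min\{1,(1-x)_+\}$ satisfy (`Phi-SL`).

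**Theorem 3.2.** *Let $\gamma$ be $C^2$ and satisfy (`Gamma-PD`), and let $\phi$ satisfy (`Phi-RT`). If the loss is decodable on a score space $V$, then $V=\mathbb R^k$. Hence its code dimension is exactly $k-1$.*

**Theorem 3.3.** *Let $\gamma$ be concave and satisfy (`Gamma-PD`), and let $\phi$ satisfy (`Phi-SL`). If the loss is calibrated on a score space $V$, then $V=\mathbb R^k$. In particular, the multiclass sigmoid loss, for which $\gamma$ is the identity, has code dimension exactly $k-1$.*

**Remark 3.4.** Adding $\alpha\log(1+x)$ to the function $\gamma$ of Example 2.4 gives the symmetric cross entropy of Wang et al. (2019). By Theorem 3.2, any $\alpha>0$ raises the code dimension to $k-1$. Boundedness of $\gamma$ is not enough for a low dimension, however: Appendix A shows that the savage loss also needs $k-1$ outputs.

*Proof sketch of Theorem 3.2.* When the mode changes from class 1 to class 2, the minimizer must move in a direction of $V$ that preserves the losses of all other classes. Suppose that $w_1,w_2$ span an edge of $P$, and let the other probabilities tend to zero. The other scores then tend to $-\infty$, and the tail condition forces them to move by a common amount. In the limit, $V$ contains a vector supported on $\{1,2\}$. These vectors, one for each edge, span $\mathbb R^k$ together with $\mathbf 1$. Sections 4 and 5 give the full proof.

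Our last result shows that the lower bound does not extend to every loss in Theorem 2.3.

**Theorem 3.5.** *For every $k\ge8$, there are $C^\infty$ functions $\gamma,\phi$ satisfying (`Gamma-PD`) and (`Phi-NDZ`), and a code in dimension $\lceil k/2\rceil+2$, such that*
$$
\max p-p_y\le17k^3\,\big(C_p(v)-C_p^V\big)\qquad\text{for all }p\in\Delta^k,\ v\in V,\ y\in T(v).
$$
*The function $\phi$ can be chosen bounded, or equal to $e^{-x}$ near $-\infty$.*

The second choice shows that the assumption $\phi'<0$ in Theorem 3.2 cannot be weakened to (`Phi-NDZ`). Example 2.4 shows that $\sup\gamma=\infty$ cannot be dropped from it either.

## 4 Conditional risks at distributions with two modes

Put $V_0=V\cap\mathbf 1^\perp$, $E=\{z\in\mathbb R^k:z_1=z_2\}$ and $\psi=-\phi'$. Consider the open convex subset of $E$ given by
$$
\Omega=\{p\in(0,\infty)^k: p_1=p_2>p_m\text{ for all }m\ge3\}.
$$
Call $p$ *tame* if the sets $\{v\in V_0:C_q(v)\le C_q(0)\}$ lie in a single bounded set for all $q\in\mathbb R^k$ near $p$. Minimizers then exist for all such $q$.

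**Lemma 4.1.** *Suppose that $\gamma,\phi$ are $C^2$, that $\gamma'>0$ on $(0,\infty)$ and $\phi'<0$, and that the loss is decodable on $V$. For almost every tame $p\in\Omega$, there are $v,u\in V$ and $t\in\mathbb R$ such that:*

1. *both $v$ and $v+tu$ minimize $C_p$ over $V$;*
2. *$u_1=0$, $u_2=1$, and $0<u_m<1$ for $m\ge3$;*
3. *for every $m\ge3$,*
$$
\sum_{j\ne m}\int_0^{u_m-u_j}\psi(v_m-v_j+tr)\,dr=0. \tag{1}
$$

*Proof.* The function $H(p)=C_p^V$ is finite and concave on $\Omega$. By Alexandrov's theorem (Evans and Gariepy, 1992, §6.4), such a function has a second-order Taylor expansion almost everywhere. Fix a tame $p$ where it has one.

Let $\Pi$ be the orthogonal projection onto $E$. If $v$ minimizes $C_p$, then $q\mapsto\langle q,\mathcal L(v)\rangle$ touches $H$ from above at $p$. Hence $\Pi\mathcal L(v)=\nabla H(p)$, and for some $K>0$,
$$
H(p+z)\ge\langle p+z,\mathcal L(v)\rangle-K\|z\|^2\qquad\text{for all small }z\in E. \tag{2}
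$$
We first obtain items 1 and 3 with some nonzero $u\in V_0$.

*Case 1: there are two minimizers $v\ne v'$ in $V_0$.* Since $\Pi\mathcal L(v)=\Pi\mathcal L(v')$, we have $S_m(v)=S_m(v')$ for $m\ge3$. This is (1) with $u=v'-v$ and $t=1$.

*Case 2: the minimizer $v\in V_0$ is unique.* Let $J$ be the derivative of $\mathcal L$ at $v$, and suppose that $\Pi J$ is injective on $V_0$. For $x\in V_0$ near $v$, put $h=\Pi(\mathcal L(x)-\mathcal L(v))$ and $z=-h/(2K)$. Combining $C_{p+z}(x)\ge H(p+z)$ with (2) gives
$$
C_p(x)-C_p(v)\ge\|h\|^2/(4K)\ge c\|x-v\|^2
$$
for some $c>0$.

Injectivity also implies $e_1-e_2\notin JV_0$, so there is $\zeta\perp JV_0$ with $\zeta_1>\zeta_2$. Then $\langle\zeta,\mathcal L(x)-\mathcal L(v)\rangle=O(\|x-v\|^2)$. Therefore $v$ minimizes $C_{p\pm s\zeta}$ on a fixed neighborhood of $v$ for all small $s>0$. By tameness and uniqueness, the global minimizers in $V_0$ lie in this neighborhood when $s$ is small. So $v$ is a global minimizer for both $p+s\zeta$ and $p-s\zeta$, whose unique modes are 1 and 2. This contradicts decodability.

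Hence $\Pi Ju=0$ for some nonzero $u\in V_0$. The coordinates $m\ge3$ of this equation give (1) with $t=0$.

In either case, the $j$-th term of (1) has the sign of $u_m-u_j$. Since $u$ is not constant, it attains neither its maximum nor its minimum at any $m\ge3$. Thus $u_1\ne u_2$, and every other coordinate lies strictly between them. Replace $u$ by $(u-u_1\mathbf 1)/(u_2-u_1)$ and $t$ by $t(u_2-u_1)$. This gives item 2 and preserves items 1 and 3. ∎

## 5 Proof of Theorem 3.2

Assume that the loss is decodable on $V$. A class of lowest score has loss at least $\gamma(\phi(\min v-\max v))$. As $\gamma$ and $\phi$ are unbounded, every positive $p$ is tame. So Lemma 4.1 applies, after relabeling, to every pair of classes.

By item 2, each class is the unique top class of some vector in $V$. The codewords are therefore distinct vertices of $P$. This settles $k=2$, so let $k\ge3$.

**Lemma 5.1.** *If $w_1,w_2$ span an edge of $P$, then $(1-s)e_2-se_1\in V$ for some $s\in(0,1)$.*

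*Proof.* Choose $p^n\to(1,1,0,\dots,0)$ in $\Omega$ at which the conclusion of Lemma 4.1 holds, with data $v^n,u^n,t_n$. By rescaling, assume $p_1^n=p_2^n=1$. Put
$$
x_n=v_1^n-v_2^n,\qquad b(x)=\gamma(\phi(x))+\gamma(\phi(-x)).
$$

*Step 1: the other classes recede.* There is $a\in V$ with $T(a)=\{1,2\}$. For any $g\in V$, we have $(\mathcal L_1+\mathcal L_2)(g+Na)\to b(g_1-g_2)$ as $N\to\infty$. The difference $g_1-g_2$ is arbitrary, so $\limsup_n C_{p^n}^V\le\inf b$. On the other hand,
$$
C_{p^n}^V\ge\mathcal L_1(v^n)+\mathcal L_2(v^n)\ge b(x_n)\ge\inf b. \tag{3}
$$
Since $b(x)\to\infty$ as $|x|\to\infty$, the sequence $x_n$ is bounded. The same argument for the minimizers $v^n+t_nu^n$ bounds $x_n-t_n$. Passing to a subsequence, assume $(x_n,t_n,u^n)\to(x,t,u)$, where $u\in V$.

All gaps in (3) tend to zero, so $\gamma(S_1(v^n))-\gamma(\phi(x_n))\to0$. Because $\gamma$ is continuous and strictly increasing, this gives $\phi(v_1^n-v_m^n)\to0$ for each $m\ge3$. As $\phi$ is positive and decreasing, $v_m^n-v_1^n\to-\infty$.

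*Step 2: the other classes move together.* Let $m=m(n)$ maximize $u_m^n$ over $m\ge3$, and put $\xi_n=v_m^n-v_1^n$. The terms of (1) with $j\ge3$ are nonnegative. Hence
$$
\int_0^{u_m^n}\psi(\xi_n+t_nr)\,dr-\int_{u_m^n-1}^0\psi(\xi_n+x_n+t_nr)\,dr\le0. \tag{4}
$$
Let $\lambda$ be the limit of $\psi'/\psi=\phi''/\phi'$ at $-\infty$. Then $\psi(\xi_n+h)/\psi(\xi_n)\to e^{\lambda h}$, uniformly for bounded $h$. Dividing (4) by $\psi(\xi_n)$ and taking limits gives $G(\max_{m\ge3}u_m)\le0$, where
$$
G(s)=\int_0^se^{\lambda tr}\,dr-e^{\lambda x}\int_{s-1}^0e^{\lambda tr}\,dr .
$$
Using a minimizing index instead gives $G(\min_{m\ge3}u_m)\ge0$.

The function $G$ is strictly increasing, and $G(0)<0<G(1)$. So every $u_m$ with $m\ge3$ equals its unique root $s\in(0,1)$. The required vector is $u-s\mathbf 1$. ∎

*Proof of Theorem 3.2.* Let $c\perp V$. By Lemma 5.1, $c_i$ and $c_j$ have the same sign in $\{-,0,+\}$ whenever $w_i,w_j$ span an edge. The edge graph of a polytope is connected (Ziegler, 1995, Lecture 3), so all coordinates of $c$ have the same sign. Since $c\perp\mathbf 1$, we get $c=0$. Thus $V=\mathbb R^k$. Theorem 2.3 gives the matching upper bound. ∎

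## 6 Proof of Theorem 3.3

Here minimizers need not exist, so we use the facets of $P$ instead of its edges. Rescaling $\phi$ and the argument of $\gamma$, assume $M=1$. Put $\Gamma_r=\sum_{i=0}^{r-1}\gamma(i)$ and $\kappa=\gamma'(k-1)>0$.

**Lemma 6.1.** *For every $v\in\mathbb R^k$ and every $A\subseteq[k]$ of size $r\ge1$,*
$$
\sum_{m\in A}\mathcal L_m(v)\ge\Gamma_r+\kappa\sum_{m\in A,\ j\notin A}\phi(v_m-v_j).
$$

*Proof.* Let $s_1\le\dots\le s_r\le k-1$ be the values $S_m(v)$ for $m\in A$, and put $D_i=\sum_{h\le i}s_h-\binom i2$. By (`Phi-SL`), each pair among the first $i$ classes contributes at least 1 to this sum. So $D_i\ge0$, and $D_r\ge\sum_{m\in A,j\notin A}\phi(v_m-v_j)$. Concavity and summation by parts give
$$
\sum_{i=1}^r\big(\gamma(s_i)-\gamma(i-1)\big)\ge\sum_{i=1}^r\gamma'(s_i)(s_i-i+1)
=\gamma'(s_r)D_r+\sum_{i<r}\big(\gamma'(s_i)-\gamma'(s_{i+1})\big)D_i\ge\kappa D_r.\qquad∎
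$$

Assume now that the loss is calibrated on $V$. If $p$ has a unique mode $y$, then every $v\in V$ with risk close enough to $C_p^V$ has $T(v)=\{y\}$. In particular, the codewords are distinct vertices of $P$.

**Lemma 6.2.** *Let $x\in V$ have distinct coordinates. Let $B$ consist of the classes with the $|B|$ lowest scores in $x$, and let $y\notin B$. Then some $v\in V$ has $T(v)=\{y\}$ and orders $B$ strictly as $x$ does.*

*Proof.* Relabel so that $x_1>\dots>x_k$. Put
$$
r=k-|B|,\qquad p=\sum_{s=r}^k\mathbf 1_{[s]},\qquad \Gamma=\sum_{s=r}^k\Gamma_s .
$$
By Lemma 6.1,
$$
C_p(v)\ge\Gamma+\kappa\sum_{s=r}^k\ \sum_{m\le s<j}\phi(v_m-v_j). \tag{5}
$$
Also $C_p(Nx)\to\Gamma$ as $N\to\infty$, so $C_p^V=\Gamma$.

For $\delta>0$, the unique mode of $q=p+\delta e_y$ is $y$. Hence there is $v\in V$ with $T(v)=\{y\}$ and
$$
C_p(v)\le C_q(v)\le C_q^V+\delta\le\Gamma+\delta\gamma(k-1)+\delta .
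$$
For small $\delta$, every term $\phi(v_m-v_j)$ in (5) is less than $1/2\le\phi(0)$. Thus $v_m>v_j$ whenever $r<m<j$. ∎

*Proof of Theorem 3.3.* Let $d=\dim P$, and let $B$ be the set of classes in a facet of $P$. There is $a\in V$ that vanishes on $B$ and is positive elsewhere. Choose $b_0,\dots,b_{d-1}\in B$ with affinely independent codewords. The map
$$
Q:V\to\mathbb R^{d-1},\qquad Qv=(v_{b_i}-v_{b_0})_{i=1}^{d-1},
$$
is onto, and its kernel is spanned by $\mathbf 1$ and $a$.

Fix $y\notin B$. For each $\sigma\in\{\pm1\}^{d-1}$, take a vector in $Q^{-1}(\sigma)$ and add a large multiple of $a$. Then perturb it slightly within $V$ so that its coordinates are distinct. Lemma 6.2 yields $v^\sigma\in V$ such that $T(v^\sigma)=\{y\}$ and $Qv^\sigma$ has sign vector $\sigma$.

There is a point $Qv^\sigma$ in every open orthant, so no linear functional is positive on all of them. Their convex hull therefore contains 0. The corresponding convex combination of the $v^\sigma$ has the form $\alpha\mathbf 1+\beta a$, and its top block is $\{y\}$. Hence $\beta>0$ and $T(a)=\{y\}$.

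Since $y\notin B$ was arbitrary, exactly one class lies outside $B$, and $a$ is a multiple of $e_y$. Every vertex is omitted by some facet. So $e_y\in V$ for all $y$. ∎

## 7 Proof of Theorem 3.5: A Gamma-Phi loss that is calibrated with $\lceil k/2\rceil+2$ outputs

The loss will reward placing many classes near the top, while penalizing a near-tie of almost all of them. A small slope of $\phi$ at zero sorts the classes near the top. The code is built so that a mode can always join them, or exchange places with one of them.

**The code.** Let $n=\lfloor k/2\rfloor\ge4$. For $i\in[n]$, call classes $i$ and $n+i$ *partners*. If $k$ is odd, class $k$ has no partner. Fix reals $\theta_1,\dots,\theta_n$ that are algebraically independent over $\mathbb Q$, and define
$$
\pi(v)=(v_i+v_{n+i})_{i\in[n]},\qquad U=\{(q(\theta_i))_{i\in[n]}:q\in\mathbb R[X],\ \deg q\le2\},\qquad V=\pi^{-1}(U).
$$
Then $\mathbf 1\in V$ and $\dim V-1=k-n+2=\lceil k/2\rceil+2$. Exchanging the scores of two partners preserves $V$.

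Call $B\subseteq[k]$ *admissible* if $|B|<2n$ and $B=T(v)$ for some $v\in V$. All singletons are admissible. Call $x\in V$ *split* if $T(x)$ is admissible and all other blocks of $x$ are singletons. The next two lemmas are proved in Appendix B.

**Lemma 7.1.** *Let $v\in V$ have an admissible top block $B$.*

1. *Every vector in $\mathbb R^B$ is the restriction of a vector in $V$.*
2. *For each $m\notin B$, there is a split $x$ with $T(x)=B$ that preserves all strict inequalities of $v$ and ranks $m$ first within its block of $v$.*
3. *If $j\notin B$ has no partner in $B$, then $B\cup\{j\}$ is admissible.*

**Lemma 7.2.** *There is $R\ge2$ such that every $v\in V$ has a "rounding" $\bar v\in V$ satisfying*
$$
\bar v_i=\bar v_j\ \Rightarrow\ |v_i-v_j|\le R,\qquad \bar v_i>\bar v_j\ \Rightarrow\ v_i-v_j\ge2 .
$$

**The loss.** Put $\varepsilon=1/(4k)$ and $\eta=1/(4k^2)$. Let $\chi$ be smooth, odd and non-decreasing, with $\chi'(0)>0$ and $\chi=1$ on $[1/k,\infty)$. Choose a smooth non-increasing $\phi$, and a smooth unbounded $\gamma$ with $\gamma'>0$, such that
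$$
\phi(x)=\begin{cases}k,&x\le-2,\\ 1-\varepsilon\chi(x),&-1\le x\le R,\\ 0,&x\ge R+1,\end{cases}
\qquad
\gamma(x)=\begin{cases}\eta x,&0\le x\le2n-\frac74,\\ 1-k^{-2x},&2n-\frac54\le x\le k^2.\end{cases}
$$
These functions satisfy (`Phi-NDZ`) and (`Gamma-PD`). On the two displayed intervals, $\gamma$ takes values in $[0,\varepsilon]$ and $[1-\varepsilon,1]$, respectively.

For a split $x$ with top block $B$, and for $z\in\mathbb R^B$, define
$$
\ell_m(x,z)=\begin{cases}\eta\sum_{j\in B\setminus\{m\}}\big(1-\varepsilon\chi(z_m-z_j)\big),&m\in B,\\[2pt] \gamma\big(k\cdot|\{j:x_j>x_m\}|\big),&m\notin B.\end{cases}
$$
The sum in the first line is at most $(2n-2)(1+\varepsilon)\le2n-\frac74$. Therefore
$$
\ell_m\in[0,\varepsilon]\ \text{ for }m\in B,\qquad \ell_m\in[1-\varepsilon,1]\ \text{ for }m\notin B. \tag{6}
$$

**Lemma 7.3.** *Every $\ell(x,z)$ belongs to $\mathcal L(V)$. Conversely, let $v\in V$ and $y\in T(v)$. Then one of the following holds:*

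- *$\mathcal L_m(v)\ge1-\varepsilon$ for all $m$;*
- *$\mathcal L(v)$ is coordinatewise at least an average of vectors $\ell(x,z)$, each with $y\in T(x)$ and $z_y=\max z$.*

*Proof.* Sort $z$ and replace each consecutive gap $g$ by $\min\{g,1/k\}$. This preserves every $\chi(z_m-z_j)$, so we may assume $z\in[0,1]^B$. Extend $z$ to $u\in V$ by Lemma 7.1(1). Then $\mathcal L(Nx+u)=\ell(x,z)$ for large $N$.

For the converse, let $\bar v$ be a rounding of $v$, and put $B=T(\bar v)$. Then $y\in B$. In the sum $S_m(v)$:

- a class in a higher block of $\bar v$ contributes at least $k$;
- another class $j$ in the same block contributes at least $1-\varepsilon\chi(v_m-v_j)\ge1-\varepsilon$.

If $|B|\ge2n$, then every $S_m(v)$ is at least $(2n-1)(1-\varepsilon)\ge2n-\frac54$. This gives the first alternative.

Otherwise $B$ is admissible. Put $z=v|_B$. For each $m\notin B$, let $x^m$ be given by Lemma 7.1(2) applied to $\bar v$. Let $\bar\ell$ be the average of the vectors $\ell(x^m,z)$. The bounds above give $\mathcal L_m(v)\ge\bar\ell_m$ for $m\in B$.

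Now let $m\notin B$, and suppose that $a$ classes lie in higher blocks of $\bar v$. If the block of $m$ is a singleton, then $\bar\ell_m=\gamma(ka)\le\mathcal L_m(v)$. If it is not, then one of the at most $k$ averaged values equals $1-k^{-2ka}$, and the rest are at most 1. Hence
$$
\bar\ell_m\le1-k^{-2ka-1}=\gamma(ka+\tfrac12)\le\mathcal L_m(v).\qquad∎
$$

*Proof of Theorem 3.5.* Fix $p\in\Delta^k$, $v\in V$ and $y\in T(v)$. Put $\rho=C_p(v)-C_p^V$. Let $j$ be a mode of $p$, so that $p_j\ge4\varepsilon$.

A split vector with top block $\{j\}$ shows that $C_p^V\le1-p_j$. In the first alternative of Lemma 7.3, we thus have $\rho\ge p_j-\varepsilon\ge p_j/2$, which suffices.

In the second alternative, some $\ell=\ell(x,z)$ satisfies $\langle p,\ell\rangle\le C_p(v)$, where $y\in B=T(x)$ and $z_y=\max z$. Consequently,
$$
\rho\ge\langle p,\ell-\ell'\rangle\qquad\text{for every }\ell'\in\mathcal L(V). \tag{7}
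$$
Let $i$ be a most probable class in $B$. The part of $\langle p,\ell(x,z)\rangle$ that depends on $z$ is
$$
-\eta\varepsilon\sum_{\{m,h\}\subseteq B}(p_m-p_h)\chi(z_m-z_h).
$$
Replace $z$ by a vector sorted according to $p$, with gaps equal to 1. Every summand then reaches its maximum $|p_m-p_h|$. If $i\ne y$, the summand for $\{i,y\}$ was nonpositive before the change. So (7) gives
$$
\rho\ge\eta\varepsilon(p_i-p_y). \tag{8}
$$

We next show that $\rho\ge(p_j-p_i)/2$. This is trivial if $j\in B$. Otherwise there are two cases.

- *Class $j$ has a partner $j'\in B$.* Exchanging coordinates $j$ and $j'$ of $\ell$ gives a vector in $\mathcal L(V)$. By (6) and (7),
$$
\rho\ge(p_j-p_{j'})(\ell_j-\ell_{j'})\ge(1-2\varepsilon)(p_j-p_i).
$$
- *Class $j$ has no partner in $B$.* By Lemma 7.1, there is a split $x'$ with top block $B\cup\{j\}$. Take $\ell'=\ell(x',0)$. By (6), coordinate $j$ decreases by at least $1-2\varepsilon$, and every other coordinate changes by at most $\varepsilon$. So $\rho\ge(1-2\varepsilon)p_j-\varepsilon\ge p_j/2$.

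Together with (8), this gives $p_j-p_y\le(16k^3+2)\rho\le17k^3\rho$.

It remains to obtain the unbounded version of $\phi$. Only finitely many orderings of split vectors occur, and the extension $z\mapsto u$ in Lemma 7.3 can be chosen linear. So all vectors $\ell(x,z)$ are attained on a bounded subset of $V$. Increasing $\phi$ far enough to the left does not change the loss on that subset. The converse part of Lemma 7.3 uses only lower bounds on $\phi$. We may therefore make $\phi$ equal to $e^{-x}$ near $-\infty$. ∎

## 8 Discussion

For the standard nonconvex Gamma-Phi losses, the theorem of Wang and Scott uses the fewest outputs possible. Their hypotheses nevertheless allow a loss that is calibrated with about half as many. That loss depends on $k$, and we make no claim that it is easy to optimize.

Two questions remain open. We have not determined the smallest code dimension possible under (`Gamma-PD`) and (`Phi-NDZ`) alone, and we do not know whether it can be $o(k)$. We also do not know whether Theorem 3.2 needs the limit of $\phi''/\phi'$, which is used only in Step 2 of Lemma 5.1.

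## Appendix A. The savage loss

The savage loss has $\gamma(x)=(x/(1+x))^2$ and $\phi(x)=e^{-x}$. Thus $\mathcal L_y=(1-s_y)^2$, where $s=\operatorname{softmax}(v)$.

**Proposition A.1.** *If the savage loss is decodable on a score space $V$, then $V=\mathbb R^k$.*

*Proof.* On the closed simplex, $\sum_y(1-s_y)^2$ is uniquely minimized at the uniform vector, which corresponds to $v=0$. By compactness, all $p$ near $\mathbf 1$ are tame, so Lemma 4.1 applies.

Since $S_m=1/s_m-1$, equation (1) says that $\log s_m=v_m-\log\sum_je^{v_j}$ takes the same value at $v$ and $v+tu$ when $t\ne0$. When $t=0$, it says that $\log s_m$ has zero derivative along $u$. In both cases, $u_m$ is independent of $m\ge3$. The conclusion of Lemma 5.1 therefore holds for every pair of classes. As in Section 5, this gives $V=\mathbb R^k$. ∎

## Appendix B. Omitted proofs of results from Section 7

For a class $m$, put $d^m=e_m-e_{m'}$ if it has a partner $m'$, and $d^m=e_m$ otherwise. Then $d^m\in V$.

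*Proof of Lemma 7.1.* We first prove item 1 together with the following claim.

> For each $m\notin B$, some $z\in V$ vanishes on $B$ and satisfies $z_m>z_j$ for all other $j$ in the block of $m$.

*Case 1: $\pi(v)$ is not constant.* Let $F$ be the space of vectors that are constant on each block of $v$. The space $\pi(F)^\perp$ has a rational basis, and it is orthogonal to $\mathbf 1$ and to $\pi(v)$. Write $\pi(v)=\alpha\mathbf 1+\beta\theta+\beta'\theta^2$, where $\theta^2=(\theta_i^2)_i$ and $(\beta,\beta')\ne0$.

If $\pi(F)^\perp$ contained two independent rational vectors $\lambda,\mu$, then
$$
0=\langle\lambda,\theta\rangle\langle\mu,\theta^2\rangle-\langle\mu,\theta\rangle\langle\lambda,\theta^2\rangle=\sum_{i\ne j}(\lambda_i\mu_j-\mu_i\lambda_j)\theta_i\theta_j^2 .
$$
This contradicts algebraic independence. So $\pi(F)^\perp$ is zero or is spanned by one rational vector $\lambda$. In the latter case $\langle\lambda,\theta\rangle\ne0$. Either way $U+\pi(F)=\mathbb R^n$, and hence $V+F=\mathbb R^k$.

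Thus any $g\in\mathbb R^k$ agrees with some $z\in V$ up to a constant on each block. Subtracting a multiple of $\mathbf 1$, we may take $z=g$ on $B$. This proves item 1, and the choice $g=e_m$ proves the claim.

*Case 2: $\pi(v)$ is constant.* If $B$ contained a whole pair, every pair would sum to $2\max v$, and so $|B|\ge2n$. Hence $B$ contains no whole pair. The vectors $d^m$ with $m\in B$ now give item 1.

If $m\notin B$ has no partner in $B$, then $z=d^m$ proves the claim. Otherwise, let $i$ be the index of the pair containing $m$, and define $z$ as follows. Set $z=0$ on $B$. For each pair $h$, divide the value $-(\theta_h-\theta_i)^2$ equally among its members outside $B$. If there is an unpaired class outside $B$, give it the value $-1$. Then $z\in V$ and $z_m=0$, while all other coordinates outside $B$ are negative. This proves the claim.

*Item 2.* By the claim, any two classes in a common lower block are separated by some vector in $Z=\{z\in V:z|_B=0\}$. So the vector given by the claim for $m$ can be perturbed within $Z$ to a vector $z$ that separates all such pairs and still ranks $m$ first in its block. Take $x=v+\delta z$ with $\delta>0$ small.

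*Item 3.* The vector $v'=v+(\max v-v_j)d^j$ has top block $B\cup\{j\}$. This block omits some paired class: the partner of $j$ if there is one, and otherwise a paired class outside $B$.

If $\pi(v')$ is constant, the block contains no whole pair, as in Case 2. If not, it contains at most two whole pairs, because a nonconstant polynomial of degree at most 2 takes each value at most twice. In both cases its size is at most $n+3<2n$. ∎

*Proof of Lemma 7.2.* Fix a partition of $[k]$. The largest difference of coordinates within a part is a seminorm on $V$. Its kernel consists of the vectors in $V$ that are constant on each part. By finite dimensionality, the sup-norm distance to this kernel is at most $K$ times the seminorm. There are finitely many partitions, so one $K$ works for all of them. Put $\Lambda=2Kk+2$ and $R=k\Lambda^{k-1}$.

The sorted coordinates of $v$ have $k-1$ consecutive gaps. So for some $r\in\{1,\Lambda,\dots,\Lambda^{k-1}\}$, no gap lies in $(r,\Lambda r)$. Cut the sorted list at the gaps of size at least $\Lambda r$. Each resulting part has diameter at most $kr\le R$. Different parts are at distance at least $\Lambda r\ge2$.

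Choose $\bar v\in V$ that is constant on each part and satisfies $\|v-\bar v\|_\infty\le Kkr$. Since $\Lambda r>2Kkr$, the parts are exactly the blocks of $\bar v$, in the same order. ∎
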